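# Clipped Logit Mixing: Sharp Coverage-Free Guarantees for Zero-Shot Multi-Objective Finetuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixing the logits of single-reward experts steers a language model toward a weighted reward without further training. For $\varepsilon$-optimal experts, existing regret bounds scale with worst-case probability ratios, so one neglected output can make them vacuous. This paper removes those ratios. For rewards in $[0,1]$, logit mixing has regret at most $8\varepsilon^{\omega}/\rho$, where $\omega$ is the smallest reward weight and $\rho$ is the total overlap of the experts. A clipped version has regret $O(\alpha^{1-\omega}\varepsilon^{\omega}/\rho)$ for arbitrary rewards, where $\alpha$ is the KL weight, and this rate is minimax optimal among zero-shot methods. Clipping is also near-optimal instance by instance. For any experts and any atomless prompt distribution, we determine the worst-case regret of every zero-shot policy, and we show that suitable clipping is within a factor of 2 of the best.

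## 1 Introduction

Reward-based finetuning fixes a trade-off between objectives at training time, although users want different trade-offs. Multi-objective finetuning (MOFT) seeks a model that can be steered to any reward weighting at inference time [1, 2]. A cheap approach is *zero-shot*: train one expert per reward, and combine the experts without looking at the rewards again. For KL-regularized objectives, averaging the experts' logits is exactly optimal when the experts are [3, 4].

Trained experts are only approximately optimal. For two $\varepsilon$-optimal experts with weights $(1-\lambda,\lambda)$, Wang et al. [1] bound the regret of logit mixing by
$$\varepsilon\Big(e^{\eta^2/8}\big((1-\lambda)C_{\hat\pi_2,\hat\pi_1}^{\lambda}+\lambda C_{\hat\pi_1,\hat\pi_2}^{1-\lambda}\big)+4|\mathcal Y|/p_{\min}\Big).\tag{1}$$
Here the $C$'s are the largest probability ratios between the experts, $\eta$ bounds their logits, $\mathcal Y$ is the output space, and $p_{\min}$ is their smallest output probability. Kurennoy et al. [5, Proposition 6] recently proved the sharper bound
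$$\varepsilon\sum_i w_i\,\sup_{x,y}\frac{\hat\pi_w(y\mid x)}{\hat\pi_i(y\mid x)},\tag{2}$$
where $\hat\pi_w$ is the logit mixture with weights $w$. Since (2) is at most $\varepsilon/p_{\min}$, it implies (1).

Both bounds require *coverage*: no expert may give a tiny probability to an output that the mixture uses. They diverge when one expert neglects one output, however well the experts agree elsewhere. They also leave open whether another zero-shot method could do better.

We show that coverage is unnecessary, and that a clipped mixture is nearly the best zero-shot method. Our contributions are:

1. We bound the regret of logit mixing with bounded rewards, and of clipped logit mixing with arbitrary rewards, with no dependence on probability ratios, $p_{\min}$, $\eta$ or $|\mathcal Y|$ (Section 5.1).
2. We prove an oracle inequality for clipping that contains (2) as a special case. For atomless prompt distributions, we show that (2) is exactly the worst-case regret of logit mixing, and that clipping is within a factor of 2 of every zero-shot policy (Section 5.2).
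3. We give three-output counterexamples which show that our rates are tight and that clipping can improve on logit mixing by an unbounded factor (Section 5.3).

## 2 Problem Setup

Prompts $x$ are drawn from a distribution $\mathcal D$, and outputs $y$ lie in a finite set $\mathcal Y$. As in [1], an output is a complete response. Fix a strictly positive base policy $\pi_{\rm ref}$ and a KL weight $\alpha\in(0,1)$, and put $B=(1-\alpha)/\alpha$.

**Single-objective finetuning.** For a reward $R$, the value of a policy $\pi$ at prompt $x$ is
$$(1-\alpha)\,\mathbb E_{y\sim\pi(\cdot\mid x)}R(x,y)-\alpha\,\mathrm{KL}\big(\pi(\cdot\mid x)\,\|\,\pi_{\rm ref}(\cdot\mid x)\big).$$
It is maximized by $\pi^\star_R\propto\pi_{\rm ref}\,e^{BR}$. The *regret* of $\pi$ is its gap to the maximum, averaged over prompts. It equals $\alpha\,\mathbb E_x\mathrm{KL}(\pi\|\pi_R^\star)$ [1, Lemma 1].

**Multi-objective finetuning.** There are $m\ge2$ rewards $R_i$, with optimal policies $\pi_i^\star$. The weights $w_i$ are positive and sum to one; rewards of weight zero can be discarded. The optimal policy for $\sum_iw_iR_i$ is $\pi_w^\star\propto\prod_i(\pi_i^\star)^{w_i}$, and we write
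$$\mathrm{Reg}(\pi)=\alpha\,\mathbb E_x\mathrm{KL}(\pi\|\pi_w^\star).$$
We are given strictly positive experts $\hat\pi_i$ that are *$\varepsilon$-optimal* for some $\varepsilon>0$, meaning that
$$\mathbb E_x\mathrm{KL}(\hat\pi_i\|\pi_i^\star)\le\delta:=\varepsilon/\alpha\qquad\text{for all }i.$$
Their logit mixture is $\hat\pi_w=G/Z$, where
$$G(y\mid x)=\prod_i\hat\pi_i(y\mid x)^{w_i},\qquad Z(x)=\sum_yG(y\mid x).$$

**Zero-shot policies.** A zero-shot policy may depend on everything above except the rewards and their optimal policies. Its *worst-case regret* $W(\pi)$ is the supremum of $\mathrm{Reg}(\pi)$ over all real-valued rewards for which the given experts are $\varepsilon$-optimal. Randomizing the choice of policy does not help, because KL is convex in its first argument.

**Coverage and overlap.** The coverage coefficients of a policy are
$$c_i(\pi)=\operatorname*{ess\,sup}_x\ \max_y\frac{\pi(y\mid x)}{\hat\pi_i(y\mid x)}\in[1,\infty].$$
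The experts have *overlap at least* $\rho>0$ if $Z(x)\ge\rho$ almost surely. Coverage is a maximum over outputs, whereas overlap is a sum. For two equal weights, $Z$ is the Bhattacharyya coefficient.

**Notation.** We write $\omega=\min_iw_i$, so $\omega\le1/2$. The Shannon entropy is $H$, and logarithms are natural. All functions of the prompt are measurable.

## 3 Clipped Logit Mixing

An expert can be badly wrong about outputs that it rarely generates and still be nearly optimal. Logit mixing may make those outputs common. Clipping limits how far any output is promoted above any expert.

### 3.1 Clipping Mechanism

For *caps* $c\in[1,\infty)^m$, let $\Pi_c$ be the set of policies with $c_i(\pi)\le c_i$ for all $i$. Call $c$ *feasible* if $\Pi_c$ is nonempty. For feasible $c$, define
$$\hat\pi^c(y\mid x)=\min\Big\{\frac{G(y\mid x)}{\tau(x)},\ c_1\hat\pi_1(y\mid x),\dots,c_m\hat\pi_m(y\mid x)\Big\},\tag{3}$$
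where $\tau(x)$ is the largest number that makes the right side sum to one.

Such a number exists for almost every $x$. The sum is continuous in $\tau$, is at least one for small $\tau$ by feasibility, and is below one for $\tau>Z(x)$. If $\hat\pi_w\in\Pi_c$, then $\tau=Z$ and $\hat\pi^c=\hat\pi_w$.

### 3.2 An Instantiation without Tuning

One choice of prompt-dependent caps needs only $\delta$ and $\omega$:
$$\hat\pi_{\rm clip}(y\mid x)\ \propto\ \min\Big\{G(y\mid x),\ \delta^{\omega-1}\min_i\hat\pi_i(y\mid x)\Big\}.\tag{4}$$
Thus the mixed log-probability may exceed the smallest expert log-probability by at most $(1-\omega)\log(1/\delta)$. Rejection sampling draws from (4) exactly, with no need to compute a normalizer.

> **Algorithm 1: Sampling from $\hat\pi_{\rm clip}$**
>
> **Input:** prompt $x$, experts $\hat\pi_i$, weights $w$, tolerance $\delta$.
>
> 1. Draw $i\sim w$ and $y\sim\hat\pi_i(\cdot\mid x)$.
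> 2. Accept $y$ with probability equal to the right side of (4) divided by $\sum_jw_j\hat\pi_j(y\mid x)$. Otherwise return to step 1.
>
> **Output:** the accepted $y$.

The acceptance probability is at most one by the AM–GM inequality.

## 4 Related Works

**Zero-shot MOFT** averages either parameters [2] or logits [3, 4]. The analysis of logit mixing closest to ours is in [1] and [5], which give (1) and (2). Our Lemma 1 is the convexity argument of [5], and our counterexamples perturb the three-output example of [1]. Shi et al. [4, Theorem 4] bound error propagation under additional closeness conditions on the experts. Hamidieh et al. [6] give a guarantee when the target reward is uniformly close to the span of the experts' log-ratios. To our knowledge, no earlier result gives a coverage-free rate from $\varepsilon$-optimality, or compares with the best zero-shot policy.

**Controlling density ratios** is an established form of pessimism. It lets a learner compete with well-covered policies in offline and inference-time alignment [7, 8], and truncated ratios underlie approximate rejection sampling [9]. We borrow this principle. The policy (3) is an information projection in the sense of Csiszár [10]. Inverse normalizers such as $1/\rho$ also appear in stability bounds for Bayesian posteriors [11].

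## 5 Theory for Logit Mixing and Clipping

We first give bounds in terms of overlap, then compare clipping with all zero-shot policies, and finally prove lower bounds. Full proofs are in Appendix A.

### 5.1 Sensitivity Analysis without Coverage

**Theorem 1.** *Suppose the experts are $\varepsilon$-optimal and have overlap at least $\rho$.*

*(a) If the rewards lie in $[0,1]$ and $\varepsilon\le1$, then*
$$\mathrm{Reg}(\hat\pi_w)\le\frac1\rho\min\Big\{8\varepsilon^{\omega},\ m\,e^{2B(1-\omega)}\varepsilon\Big\}.$$

*(b) For arbitrary rewards, if $2\delta^\omega\le\rho$, then*
$$\mathrm{Reg}(\hat\pi_{\rm clip})\le\frac{12\,\alpha^{1-\omega}\varepsilon^{\omega}}{\rho},$$
*and Algorithm 1 takes at most $2/\rho$ rounds in expectation.*

The exponent has a simple source. An expert can misjudge a set of probability about $\delta$. Mixing raises this probability to the power $\omega$, and normalization divides it by $\rho$.

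Consider the setting of [1], with two experts and $\lambda\le1/2$. Jensen's inequality gives $Z\ge e^{-\lambda\mathrm{KL}(\hat\pi_1\|\hat\pi_2)}$. If this KL divergence is at most $K$ at every prompt, part (a) gives
$$\mathrm{Reg}(\hat\pi_w)\le8(e^K\varepsilon)^{\lambda}.$$
An average log-ratio has replaced the worst-case ratios. When coverage is good, (2) can be the smaller bound. The next result includes that case.

### 5.2 Clipping Is Near-Optimal on Every Instance

**Theorem 2.** *For $\varepsilon$-optimal experts, arbitrary rewards and feasible caps $c$,*
$$\mathrm{Reg}(\hat\pi^c)\le\varepsilon\sum_iw_ic_i+\inf_{\pi\in\Pi_c}\mathrm{Reg}(\pi).$$
*If $\hat\pi_w\in\Pi_c$, the infimum can be omitted.*

The last sentence recovers (2), and hence (1). In general, the caps need only cover some good policy, and that policy need not be known.

We next show that neither term can be avoided. Let $d$ be the largest mass of an atom of $\mathcal D$, with $d=0$ if $\mathcal D$ is atomless. For countably many prompts, $d$ is the probability of the likeliest one. For $\pi\in\Pi_c$, define
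$$\Phi_x(\pi,c)=\max_{\nu}\Big\{H(\nu)-H(\pi)+\sum_iw_ic_i\Big[H(\hat\pi_i)-H\Big(\hat\pi_i+\frac{\nu-\pi}{c_i}\Big)\Big]\Big\}.\tag{5}$$
Here $\nu$ ranges over distributions on $\mathcal Y$, and all policies are evaluated at $x$. This maximization is concave and does not involve the rewards.

**Theorem 3.** *Fix any experts. Suppose $|\mathcal Y|>m$ and $\gamma:=3md/\delta<1$.*

*(a) Every policy satisfies $W(\pi)\ge(1-\gamma)\,\varepsilon\sum_iw_ic_i(\pi)$.*

*(b) Optimizing over feasible caps gives*
$$\inf_cW(\hat\pi^c)\le\Big(1+\frac1{1-\gamma}\Big)\inf_\pi W(\pi).$$

*(c) If $d=0$, every policy satisfies*
$$W(\pi)=\inf_{c:\ \pi\in\Pi_c}\Big\{\varepsilon\sum_iw_ic_i+\alpha\,\mathbb E_x\Phi_x(\pi,c)\Big\},\tag{6}$$
*where an empty infimum is $\infty$. Moreover, the quantity*
$$J(c)=2\varepsilon\sum_iw_ic_i+\alpha\,\mathbb E_x\Phi_x(\hat\pi^c,2c)$$
*satisfies $W(\hat\pi^c)\le J(c)$ and $\inf_cJ(c)\le2\inf_\pi W(\pi)$.*

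For $d=0$, part (a) and Theorem 2 give $W(\hat\pi_w)=\varepsilon\sum_iw_ic_i(\hat\pi_w)$. So (2) cannot be improved without restricting the rewards or changing the method, which are the two routes taken in Theorem 1.

Part (b) compares clipping with every zero-shot policy, including parameter averaging and token-by-token logit mixing. Part (c) selects the caps from the experts alone, by minimizing $J$.

### 5.3 Counterexamples for Zero-Shot MOFT

The counterexample in [1] has experts with disjoint supports, so their overlap is zero. Giving the compromise output probability $\rho$ makes it quantitative.

**Theorem 4.** *Fix $m$ and $w$, and suppose $2\delta^\omega\le\rho\le1/2$ and $B\ge7\log(1/\varepsilon)$. Each statement below holds with one prompt, three outputs, and $\varepsilon$-optimal experts of overlap at least $\rho$.*

*(a) There are experts and two tuples of rewards in $[0,1]$ such that every policy has regret at least $\alpha^{1-\omega}\varepsilon^\omega/(100\rho)$ under one of the tuples.*

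*(b) There are experts and rewards in $[0,1]$ with $\mathrm{Reg}(\hat\pi_w)\ge\omega\varepsilon^\omega/(24\rho)$.*

*(c) For every $M$, there are experts and real-valued rewards with $\mathrm{Reg}(\hat\pi_w)\ge M$.*

In this regime, the minimax zero-shot regret is therefore $\Theta(\alpha^{1-\omega}\varepsilon^\omega/\rho)$, with constants independent of $m$ and $w$. The rate is the same for bounded and unbounded rewards.

The first bound in Theorem 1(a) is tight up to a factor of order $\omega$. For fixed weights and bounded rewards, logit mixing thus loses a factor of order $\alpha^{-(1-\omega)}$ to clipping. For unbounded rewards, the loss is unbounded. Some condition relating $B$ to $\log(1/\varepsilon)$ is necessary, by the second bound in Theorem 1(a).

## 6 Conclusion

Zero-shot MOFT does not require the experts to cover one another. Overlap suffices, and the smallest weight sets the worst-case rate. Clipping the mixed logits attains this rate and, for diffuse prompt distributions, is nearly optimal for each tuple of experts. Open questions include whether the factor of 2 can be reduced, and whether a comparable instance-wise result holds when the rewards are known to be bounded.

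## Limitations

Our upper bounds concern mixing over complete responses. Token-by-token mixing generally defines a different policy [5], to which only the lower bounds for general policies apply. The overlap must hold at almost every prompt and may be small for long responses. Clipping uses a known bound on $\varepsilon$, and evaluating $J$ may be expensive for large output spaces. Theorem 3 allows unbounded rewards and requires that no prompt be too likely. We report no experiments.

## Appendix A: Proofs

At a fixed prompt, write $p_i=\hat\pi_i$, $q_i=\pi_i^\star$, $p_w=\hat\pi_w$ and $q_w=\pi_w^\star$. Any tuple $q=(q_i)$ of strictly positive policies can occur, by taking $R_i=B^{-1}\log(q_i/\pi_{\rm ref})$. Put
$$G^\star=\prod_iq_i^{w_i},\qquad Z^\star=\sum_yG^\star,\qquad b_i=\log\frac{p_i}{q_i},\qquad\bar b=\sum_iw_ib_i=\log\frac G{G^\star},$$
$$\Delta_i=\mathrm{KL}(p_i\|q_i),\qquad\Delta=\sum_iw_i\Delta_i,\qquad\mu=\min_ip_i,\qquad\bar p=\sum_iw_ip_i,\qquad\bar q=\sum_iw_iq_i.$$
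Thus $\mathbb E_x\Delta\le\delta$. For $S\subseteq\mathcal Y$, write $f(S)=\sum_{y\in S}f(y)$.

The function $\psi(z)=e^{-z}+z-1$ is convex and nonnegative. For distributions $u,v$ we use the standard facts
$$\mathrm{KL}(u\|v)=\sum_yu\,\psi\Big(\log\frac uv\Big)\quad(u,v>0),\qquad\mathrm{KL}(u\|v)\ge\sum_y(\sqrt u-\sqrt v)^2.\tag{7}$$
If $\pi=hG/\tau$ is a distribution, with $0<h\le1$ and $\tau$ a scalar, then
$$\mathrm{KL}(\pi\|q_w)=\mathbb E_\pi\log h+\mathbb E_\pi\bar b+\log\frac{Z^\star}\tau.\tag{8}$$
The supporting lemmas follow the proofs of the theorems.

### A.1 Proof of Theorem 1

For $t\in(0,1]$, let $L=t^{\omega-1}\ge1$ and $S=\{y:G>L\mu\}$.

**The clipped mixture.** Take $t=\delta$, $h=\min\{1,L\mu/G\}$ and $\tau=\sum_yhG$, so that $\hat\pi_{\rm clip}=\pi:=hG/\tau$. By Lemma 2,
$$\tau\ge\rho-\delta^\omega\ge\rho/2.$$
Each round of Algorithm 1 accepts with probability $\tau$, which gives the claim on the number of rounds.

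Since $h=1$ outside $S$, we have $Z^\star/\tau\le\mathbb E_\pi e^{-\bar b}+G^\star(S)/\tau$. Apply $\log h\le0$ and $\log z\le z-1$ in (8), and then Lemmas 1 and 2:
$$\mathrm{KL}(\pi\|q_w)\le\mathbb E_\pi\psi(\bar b)+\frac{G^\star(S)}\tau\le\frac{3L\Delta+3\delta^\omega}\tau.$$
As $L\delta=\delta^\omega$, averaging over prompts gives $\mathrm{Reg}(\pi)\le12\alpha\delta^\omega/\rho$. This is (b).

**The unclipped mixture.** Now let the rewards lie in $[0,1]$. Then $q_i/\pi_{\rm ref}\in[e^{-B},e^B]$, so $q_j\le e^{2B}q_i$ for all $i,j$. Equation (8) with $h=1$, together with $\log z\le z-1$, gives
$$Z\cdot\mathrm{KL}(p_w\|q_w)\le\sum_yG\,\psi(\bar b).\tag{9}$$
By Lemma 1, the outputs outside $S$ contribute at most $L\Delta$.

To handle $S$, let $\beta=\log(\bar p/\bar q)$. Since $G\le\bar p$ and $G^\star\ge e^{-2B}\bar q$, we have $\bar b\le2B+\beta$. Using also $\psi(\beta)\ge\max\{0,\beta-1\}$,
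$$G\psi(\bar b)=G^\star+G(\bar b-1)\le G^\star+2BG+\bar p\,\psi(\beta).$$
By (7) and joint convexity of KL, $\sum_y\bar p\,\psi(\beta)=\mathrm{KL}(\bar p\|\bar q)\le\Delta$. Lemma 2 now gives
$$Z\cdot\mathrm{KL}(p_w\|q_w)\le(3L+1)\Delta+(3+4B)t^\omega.$$
Take $t=\varepsilon$, multiply by $\alpha$ and average. Since $\alpha(3+4B)\le4$, we obtain
$$\rho\,\mathrm{Reg}(\hat\pi_w)\le4L\varepsilon+4\varepsilon^\omega=8\varepsilon^\omega.$$

**The linear bound.** The function $\varphi(z)=e^z\psi(z)$ is nonnegative, decreases on $z\le0$ and increases on $z\ge0$. As $\bar b$ lies between the smallest and largest $b_i$, we have $\varphi(\bar b)\le\sum_i\varphi(b_i)$. Also $G^\star\le e^{2B(1-\omega)}q_i$ for each $i$, and $\sum_yq_i\varphi(b_i)=\Delta_i$ by (7). Hence
$$\sum_yG\psi(\bar b)=\sum_yG^\star\varphi(\bar b)\le e^{2B(1-\omega)}\sum_i\Delta_i.$$
Substituting in (9) and averaging completes (a). ∎

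### A.2 Proof of Theorem 2

Write $\hat\pi^c=hG/\tau$ with $0<h\le1$. Then $\mathbb E_{\hat\pi^c}e^{-\bar b}=(Z^\star/\tau)\,\mathbb E_{q_w}h$, so (8) becomes
$$\mathrm{KL}(\hat\pi^c\|q_w)=\Big[\mathbb E_{\hat\pi^c}\bar b+\log\mathbb E_{\hat\pi^c}e^{-\bar b}\Big]+\Big[\mathbb E_{\hat\pi^c}\log h-\log\mathbb E_{q_w}h\Big].$$

**Bounding the estimation term.** The first bracket is at most $\mathbb E_{\hat\pi^c}\psi(\bar b)$. By Lemma 1, this is at most $\sum_iw_ic_i\Delta_i$.

**Bounding the clipping term.** If $\hat\pi_w\in\Pi_c$, then $h=1$ and the second bracket vanishes. In general, take any $\pi\in\Pi_c$. Jensen's inequality gives
$$\log\mathbb E_{q_w}h\ge\mathbb E_\pi\log h-\mathrm{KL}(\pi\|q_w).$$
Wherever $\log h<0$, a cap is active, so $\hat\pi^c=\min_ic_ip_i\ge\pi$ there. Therefore $\mathbb E_{\hat\pi^c}\log h\le\mathbb E_\pi\log h$, and the second bracket is at most $\mathrm{KL}(\pi\|q_w)$.

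We have shown that, at almost every prompt and for every $q$,
$$\mathrm{KL}(\hat\pi^c\|q_w)\le\sum_iw_ic_i\Delta_i+\mathrm{KL}(\pi\|q_w).\tag{10}$$
Multiply by $\alpha$ and average. ∎

### A.3 Proof of Theorem 3

**Hiding an error on a few prompts.** Fix numbers $0<a_i<c_i(\pi)$, and fix $d'>d$ with $md'\log2<\delta$. For each $i$, there is an output $y_i$ such that $\pi(y_i\mid x)\ge a_ip_i(y_i\mid x)$ on a set of prompts of positive probability. That set either contains an atom or is atomless. In both cases it has a subset $A_i$ with $0<\mathcal D(A_i)\le d'$.

Let $A=\bigcup_iA_i$, and choose $y_0\notin\{y_1,\dots,y_m\}$. Define $\ell_i>0$ by
$$\ell_i\int_{A_i}p_i(y_i\mid x)\,d\mathcal D(x)=\delta-md'\log2.$$
Outside $A$, set $q_i=p_i$. On $A$, set
$$q_i(y\mid x)=\tfrac12\,p_i(y\mid x)\exp\big(-\ell_i\mathbf 1\{x\in A_i,\ y=y_i\}\big)\qquad(y\ne y_0),$$
and give the remaining mass, which is at least $1/2$, to $y_0$.

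On $A$ we have $\Delta_i\le\log2+\ell_ip_i(y_i)\mathbf 1_{A_i}$. Since $\mathcal D(A)\le md'$, it follows that $\mathbb E_x\Delta_i\le\delta$. The experts are thus $\varepsilon$-optimal.

On $A$ we also have $Z^\star\ge G^\star(y_0)\ge1/2$. On $A_i$, data processing for the event $\{y=y_i\}$ gives $\mathrm{KL}(\pi\|q_i)\ge\ell_i\pi(y_i)-\log2$. Hence, on $A$,
$$\mathrm{KL}(\pi\|q_w)=\sum_iw_i\mathrm{KL}(\pi\|q_i)+\log Z^\star\ge\sum_iw_ia_i\ell_ip_i(y_i)\mathbf 1_{A_i}-2\log2.$$
Integrating gives
$$W(\pi)/\alpha\ge(\delta-md'\log2)\sum_iw_ia_i-2md'\log2.$$
Let $a_i\uparrow c_i(\pi)$ and $d'\downarrow d$. Since $\sum_iw_ic_i(\pi)\ge1$ and $3\log2<3$, this proves (a).

**Comparing with an arbitrary policy.** Suppose $W(\pi)<\infty$. By (a), the caps $c_i=c_i(\pi)$ are finite, and they are feasible because $\pi\in\Pi_c$. Theorem 2 and (a) give
$$W(\hat\pi^c)\le W(\pi)+\varepsilon\sum_iw_ic_i\le\Big(1+\frac1{1-\gamma}\Big)W(\pi).$$
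This proves (b).

**The exact formula.** For $c\in[0,\infty)^m$, let
$$\Lambda_x(q)=\mathrm{KL}(\pi\|q_w)-\sum_iw_ic_i\Delta_i.$$
If $\pi\in\Pi_c$, Lemma 3 gives $\Lambda_x(q)\le\Phi_x(\pi,c)$ almost surely. Averaging proves "$\le$" in (6).

For the converse, assume $d=0$ and $W(\pi)<\infty$. Let $\mathcal A\subset\mathbb R^{m+1}$ consist of the finite vectors
$$\big(\mathbb E_x\mathrm{KL}(\pi\|q_w),\ \mathbb E_x\Delta_1,\dots,\mathbb E_x\Delta_m\big)$$
obtained from tuples of positive policies $q$.

Lyapunov's theorem [12, Theorem 5.5] states that, for an atomless measure and an integrable vector-valued $f$, the set of integrals of $f$ over measurable sets is convex. Apply it to the difference of the integrands of two tuples. Using one tuple on a suitable set of prompts and the other elsewhere then realizes any convex combination of their vectors. So $\mathcal A$ is convex.

The tuple $q=p$ gives a point of $\mathcal A$ whose last $m$ coordinates are $0<\delta$. This is Slater's condition for maximizing the first coordinate over $\mathcal A$ subject to the others being at most $\delta$. The value of that convex program is $W(\pi)/\alpha$. By the Lagrange multiplier theorem [13, §8.3], there are multipliers $w_ic_i\ge0$ such that
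$$\mathbb E_x\Lambda_x(q)\le W(\pi)/\alpha-\delta\sum_iw_ic_i\tag{11}$$
for every tuple $q$ whose vector is finite.

Let $q^{(0)}=p$, and let $q^{(1)},q^{(2)},\dots$ be a dense sequence of positive tuples that do not depend on $x$. Each has a finite vector. So does the tuple that, at each $x$, picks the first maximizer of $\Lambda_x$ among $q^{(0)},\dots,q^{(n)}$. Apply (11) to this tuple and let $n\to\infty$. Since $\Lambda_x$ is continuous and $\Lambda_x(q^{(0)})\ge0$, monotone convergence gives
$$\mathbb E_x\sup_q\Lambda_x(q)\le W(\pi)/\alpha-\delta\sum_iw_ic_i.$$
The supremum is therefore finite almost surely. By Lemma 3, $\pi\in\Pi_c$ and the supremum equals $\Phi_x(\pi,c)$. This proves (6).

**Selecting the caps.** Using the caps $2c$ in (6) gives $W(\hat\pi^c)\le J(c)$. Now take $\pi\in\Pi_c$. Subtract $2\sum_iw_ic_i\Delta_i$ from (10) and take suprema over $q$. Lemma 3 yields $\Phi_x(\hat\pi^c,2c)\le\Phi_x(\pi,c)$.

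Taking $\nu=\pi$ in (5) shows that $\Phi_x(\pi,c)\ge0$. So $J(c)$ is at most twice the expression in braces in (6). Minimizing over $c$ and $\pi$ completes (c). ∎

### A.4 Proof of Theorem 4

**The construction.** Relabel so that $w_1=\omega$, and let $\pi_{\rm ref}$ be uniform on $\{y_1,y_2,y_3\}$. The hypotheses give $\delta^\omega\le1/4$, so $\varepsilon\le\delta\le1/16$. For $s,t\in(0,\delta]$, set
$$p_1=(1-\rho-s,\ s,\ \rho),\qquad q_1=(1-\rho-t,\ t,\ \rho),$$
$$p_j=q_j=(s,\ 1-\rho-s,\ \rho)\qquad(j\ge2).$$
The rewards $R_i=1+B^{-1}\log q_i$ have optimal policies $q_i$. They lie in $[0,1]$ whenever $s,t\ge e^{-B}$.

Dropping the nonpositive term of the KL divergence, and using $\log z\le z-1$ in the second case, gives
$$\Delta_1\le s\log(s/t)\quad\text{if }t\le s,\qquad\Delta_1\le2t\quad\text{if }t\ge s.\tag{12}$$

We have $G^\star(y_1)\le s^{1-\omega}\le\rho/2$, $\ t^\omega/3\le G^\star(y_2)\le t^\omega\le\rho/2$, and $G^\star(y_3)=\rho$. Hence $Z^\star\in[\rho,2\rho]$. Writing $\nu_t$ for $q_w$, we obtain
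$$\frac{t^\omega}{6\rho}\le\nu_t(y_2)\le\frac{t^\omega}\rho.\tag{13}$$
The choice $t=s$ shows that $\hat\pi_w=\nu_s$ and that the overlap is at least $\rho$.

**Every zero-shot policy.** We use Le Cam's two-point method. Take $s=\delta^4\ge e^{-B}$ and $t\in\{s,\delta/2\}$. By (12), the same experts are $\varepsilon$-optimal in both cases. By (13),
$$\nu_s(y_2)\le\frac{\delta^\omega}{64\rho},\qquad\nu_{\delta/2}(y_2)\ge\frac{\delta^\omega}{9\rho}.$$
For any $\pi$, the number $\sqrt{\pi(y_2)}$ is at distance at least $\frac12(\frac13-\frac18)\sqrt{\delta^\omega/\rho}$ from one of the two square roots. By (7), the corresponding KL divergence is at least $\delta^\omega/(100\rho)$. This proves (a).

**Logit mixing.** For $t\le s$, keep only the term $y_2$ in the first identity of (7). With (13) and $1+\log6<3$, this gives
$$\mathrm{Reg}(\hat\pi_w)\ge\frac{\alpha s^\omega}{6\rho}\Big(\omega\log\frac st-3\Big).\tag{14}$$

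For (b), take $s=\varepsilon$ and $t=e^{-B}$. Then $\Delta_1\le\varepsilon B\le\delta$ by (12). Let $\ell=\log(1/\varepsilon)$. Since $\omega\ell\ge\log4$ and $B\ge7\ell$,
$$\omega(B-\ell)-3\ge\omega(B-3.5\ell)\ge\omega B/2.$$
Also $B\ge1$, so $\alpha B=1-\alpha\ge1/2$. Substituting in (14) proves (b).

For (c), take $t=se^{-\delta/s}$, so that $\Delta_1\le\delta$. The right side of (14) is $\alpha s^\omega(\omega\delta/s-3)/(6\rho)$, which tends to infinity as $s\to0$. ∎

### A.5 Supporting Lemmas

**Lemma 1** (change of measure, after [5]). *If $0\le f\le c_ip_i$ for all $i$, then $\sum_yf\,\psi(\bar b)\le\sum_iw_ic_i\Delta_i$.*

*Proof.* Convexity and nonnegativity of $\psi$ give $f\psi(\bar b)\le\sum_iw_ic_i\,p_i\psi(b_i)$. Sum over $y$ and use (7). ∎

**Lemma 2** (mass of the poorly covered outputs). *Let $t\in(0,1]$, $L=t^{\omega-1}$ and $S=\{y:G>L\mu\}$. Then*
$$\sum_y(G-L\mu)_+\le t^\omega,\qquad G(S)\le2t^\omega,\qquad G^\star(S)\le3t^\omega+2L\Delta.$$

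*Proof.* For positive numbers $a_1,\dots,a_m$ and any index $i$, weighted AM–GM gives
$$\prod_ja_j^{w_j}=(La_i)^\omega\prod_j(t^\omega a_j)^{w_j-\omega\mathbf 1\{j=i\}}\le\omega La_i+t^\omega\sum_jw_ja_j.\tag{15}$$
Let $i(y)$ minimize $p_i(y)$. Applying (15) to $a_j=p_j(y)$ with $i=i(y)$ gives $G\le\omega L\mu+t^\omega\bar p$, which implies the first claim.

On $S$, the same inequality gives $G\le G/2+t^\omega\bar p$. This implies the second claim, and therefore $L\mu(S)\le2t^\omega$.

For the third claim, use $q_i\le2p_i+2(\sqrt{p_i}-\sqrt{q_i})^2$ and (7) to get
$$\sum_{y\in S}q_{i(y)}(y)\le2\mu(S)+2\sum_i\Delta_i.$$
Now apply (15) to $a_j=q_j(y)$, with the same index $i(y)$, and sum over $S$:
$$G^\star(S)\le2\omega L\mu(S)+2L\omega\sum_i\Delta_i+t^\omega\le3t^\omega+2L\Delta.$$
The last step uses $\omega\le1/2$ and $\omega\le w_i$. ∎

**Lemma 3** (the worst case at one prompt). *Let $c\in[0,\infty)^m$ and $|\mathcal Y|\ge2$. The supremum of $\mathrm{KL}(\pi\|q_w)-\sum_iw_ic_i\Delta_i$ over positive tuples $q$ is infinite if $\pi(y)>c_ip_i(y)$ for some $i,y$. Otherwise it equals (5), and the maximization in (5) is concave.*

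*Proof.* The Gibbs variational formula gives $\log Z^\star=\max_\nu\{H(\nu)+\sum_y\nu\log G^\star\}$. The objective therefore equals
$$\max_\nu\Big\{H(\nu)-H(\pi)+\sum_iw_i\Big[c_iH(p_i)+\sum_y(c_ip_i+\nu-\pi)\log q_i\Big]\Big\}.$$

Suppose $\pi(y)>c_ip_i(y)$. Choose $\nu$ with $\nu(y)=0$, so that the coefficient of $\log q_i(y)$ is negative. Sending $q_i(y)$ to zero, with all other entries bounded away from zero, makes the objective diverge.

Otherwise $c_i\ge1$, and $r_i=p_i+(\nu-\pi)/c_i$ is a distribution for every $\nu$. Exchange the two suprema and use $\sup_{q_i}\sum_yr_i\log q_i=-H(r_i)$ to obtain (5).

Finally, the expression in (5) is a sum of functions of the individual coordinates $\nu(y)$. Each has second derivative
$$-\frac1{\nu(y)}+\sum_i\frac{w_i}{c_ip_i(y)+\nu(y)-\pi(y)}\le0.\qquad∎$$
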